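# The Wei–Zhou Hybrid Scheme Converges under Any Two of Its Three Geometric Hypotheses and Can Fail under Each One Alone

Claude

*Autonomous unpublished manuscript*

**Abstract** Wei and Zhou gave a hybrid scheme with errors that converges strongly to a point which is both a zero of a maximal monotone operator and a fixed point of a Lyapunov-nonexpansive mapping. They assumed that the space is uniformly convex, is uniformly smooth, and has a weakly sequentially continuous duality mapping. We prove that, among reflexive, strictly convex and smooth spaces, any two of these hypotheses suffice and no single one does. In each of our three counterexamples the norm is locally uniformly convex and Fréchet differentiable, the operator is a subdifferential, and the iterates converge weakly to a non-solution. For the zero point problem alone, with relaxation parameters tending to zero, we prove convergence in every uniformly convex and smooth space.

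**Keywords** hybrid scheme; maximal monotone operator; Lyapunov functional; renorming.

## 1. Introduction and preliminaries

The hybrid schemes of Solodov and Svaiter [2] and of Martinez-Yanes and Xu [3] replace all earlier cuts by a single half-space. Their extensions to Banach spaces [4–6] assume uniform convexity and uniform smoothness. Wei and Zhou [1] allow errors and a mapping that is nonexpansive for the Lyapunov functional. They assume that

- **(UC)** the space is uniformly convex;
- **(US)** the space is uniformly smooth;
- **(W)** the normalized duality mapping is weakly sequentially continuous.

Shrinking projection schemes, which keep every cut, need much less. Kimura and Takahashi [7] treat reflexive, strictly convex spaces with the Kadec–Klee property and a Fréchet differentiable norm. How much of (UC), (US) and (W) is needed when the old cuts are discarded?

Section 2 shows that any two of the three suffice, and that the weak continuity required of the mapping in [1] is unnecessary. The case (UC)+(US) follows the known arguments of [4–6]; the other two cases appear to be new. Section 3 contains the main result: a counterexample for each single hypothesis, in a space of the class used in [7]. Section 4 draws consequences for convex minimization and for the theorem of [5].

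Throughout, $E$ is a real reflexive, strictly convex and smooth Banach space. Its normalized duality mapping $J:E\to E^*$ is a norm-to-weak continuous bijection. It is uniformly continuous on bounded sets under (US), and so is $J^{-1}$ under (UC). The Lyapunov functional $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ vanishes only for $x=y$, and
$$\varphi(u,x)=\varphi(u,y)+\varphi(y,x)+2\langle u-y,Jy-Jx\rangle. \tag{1.1}$$

For a nonempty closed convex set $C$, let $Q_Cx$ be the minimizer of $\varphi(\cdot,x)$ on $C$. It is the unique $y\in C$ with $\langle u-y,Jy-Jx\rangle\ge0$ for all $u\in C$. For a maximal monotone $T:E\to2^{E^*}$, put $Q_r^T=(J+rT)^{-1}J$. By (1.1), $\varphi(p,Q_r^Tx)\le\varphi(p,x)$ for $p\in T^{-1}0$.

**Definition 1.1** Let $S:E\to E$ satisfy $\varphi(Sx,Sy)\le\varphi(x,y)$ for all $x,y$, and suppose that $F=T^{-1}0\cap\operatorname{Fix}(S)\ne\emptyset$. Let $x_0\in E$, $\inf r_n>0$, $\|e_n\|\to0$ and $\alpha_n,\beta_n\in[0,1)$. Put
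$$
\begin{cases}
\tilde x_n=x_n+e_n,\qquad y_n=Q^T_{r_n}\tilde x_n,\\
Jz_n=\alpha_nJo_n+(1-\alpha_n)Jy_n,\\
Ju_n=\beta_nJo_n+(1-\beta_n)JSz_n,\\
H_n=\{v:\varphi(v,z_n)\le\alpha_n\varphi(v,o_n)+(1-\alpha_n)\varphi(v,\tilde x_n)\},\\
V_n=\{v:\varphi(v,u_n)\le\beta_n\varphi(v,o_n)+(1-\beta_n)\varphi(v,z_n)\},\\
W_n=\{v:\langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=Q_{H_n\cap V_n\cap W_n}x_0.
\end{cases}
$$
In *Scheme A*, $o_n=x_n$, $\sup\alpha_n<1$ and $\sup\beta_n<1$. In *Scheme B*, $o_n=x_0$ and $\alpha_n,\beta_n\to0$.

These are schemes (2.1) and (2.8) of [1]. They coincide when $\alpha_n=\beta_n=0$. If $S=I$, then $V_n=E$.

The computation in [1, Lemma 1.8] shows that $\operatorname{Fix}(S)$ is convex. It is closed because $\varphi(p,Sx)\le\varphi(p,x)$ for every fixed point $p$. We write
$$q^*=Q_Fx_0,\qquad v_n=(J\tilde x_n-Jy_n)/r_n\in Ty_n.$$

**Lemma 1.1** *Let $\{a_n\},\{b_n\}$ be bounded, with $\varphi(a_n,b_n)\to0$. Then $\|a_n\|-\|b_n\|\to0$, and:*

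*(i) under (UC), $a_n-b_n\to0$;*

*(ii) under (W), $a_n-b_n\rightharpoonup0$, and the convergence is strong if $\{a_n\}$ is constant.*

*Under (W), $J^{-1}$ is also weakly sequentially continuous.*

**Proof** We have $(\|a\|-\|b\|)^2\le\varphi(a,b)$, and (i) is from [4]. Assume (W), and pass to a subsequence with $a_n\rightharpoonup a$ and $b_n\rightharpoonup b$. For every $h\in E$,
$$\|a_n+h\|^2-\|a_n\|^2=2\int_0^1\langle h,J(a_n+th)\rangle\,dt\longrightarrow\|a+h\|^2-\|a\|^2. \tag{1.2}$$
Hence $\varphi(a_n+h,b_n)\ge0$ gives $\|a+h\|^2-\|a\|^2\ge2\langle h,Jb\rangle$. So $Jb=Ja$ and $b=a$. If $a_n\equiv a$, apply (1.2) to $\{b_n\}$ with $h=-a$ to get $b_n\to a$.

Finally, if $Jc_n\rightharpoonup Jc$, every weak cluster point $c'$ of $\{c_n\}$ has $Jc'=Jc$. Thus $c_n\rightharpoonup c$. $\square$

**Lemma 1.2** *Both schemes are well defined, and all their sequences, including $\{Sz_n\}$ and $\{v_n\}$, are bounded. The numbers $\varphi(x_n,x_0)$ increase to a limit $\ell$, and $\varphi(x_{n+1},x_n)\to0$. If (UC) or (W) holds and some $q\in F$ has $\varphi(q,x_0)\le\ell$, then $x_n\to q^*$.*

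**Proof** As in [1], each of $H_n,V_n,W_n$ is given by an affine inequality. Convexity of the squared dual norm gives $F\subset H_n\cap V_n$. The characterization of $Q_C$ gives $F\subset W_n$ by induction. By (1.1),
$$\varphi(v,x_n)+\varphi(x_n,x_0)\le\varphi(v,x_0)\qquad(v\in W_n).$$
Taking $v=q^*$ and $v=x_{n+1}$ proves the assertions about $\{x_n\}$ and $\ell$. The other sequences are bounded because $\varphi(q^*,y_n)\le\varphi(q^*,\tilde x_n)$ and $\varphi(q^*,Sz_n)\le\varphi(q^*,z_n)$.

If $q$ exists, then $\varphi(q^*,x_0)\le\ell$. Hence $\varphi(q^*,x_n)\to0$, and Lemma 1.1 applies. $\square$

## 2. Strong convergence under weaker hypotheses

**Theorem 2.1** *Schemes A and B converge strongly to $q^*$ if $E$ satisfies two of (UC), (US), (W). They also do so if $E$ satisfies (W) and $e_n\equiv0$.*

**Proof** **Step 1.** $\varphi(x_{n+1},z_n)\to0$ and $\varphi(x_{n+1},u_n)\to0$.

Since $x_{n+1}\in H_n\cap V_n$, it suffices to show that $\varphi(x_{n+1},\tilde x_n)\to0$. If $e_n\equiv0$, this is Lemma 1.2. Under (US) it follows from the uniform continuity of $J$. Under (UC) it follows from $x_{n+1}-\tilde x_n\to0$ and $\varphi(a,b)\le2\langle a-b,Ja-Jb\rangle$.

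In particular, $\|z_n\|$ and $\|u_n\|$ differ from $\|x_n\|$ by $o(1)$. In both schemes,
$$Jz_n=\alpha_nJx_n+(1-\alpha_n)Jy_n+o(1),\qquad Ju_n=\beta_nJx_n+(1-\beta_n)JSz_n+o(1). \tag{2.1}$$
The triangle inequality now gives
$$\liminf(\|y_n\|-\|\tilde x_n\|)\ge0,\qquad\liminf(\|Sz_n\|-\|z_n\|)\ge0. \tag{2.2}$$

**Step 2.** Along a subsequence with $x_n\rightharpoonup q$, we have $y_n,z_n,Sz_n\rightharpoonup q$ and $v_n\rightharpoonup0$.

Under (UC) and (US), Lemma 1.1 and (2.1) show that $y_n,z_n,Sz_n$ differ from $x_n$ by $o(1)$ in norm, and that $v_n\to0$.

In the other cases (W) holds. Then $z_n,u_n\rightharpoonup q$ by Lemma 1.1, so (2.1) gives $Jy_n,JSz_n\rightharpoonup Jq$. Now apply $J^{-1}$, and note that $J\tilde x_n\rightharpoonup Jq$.

**Step 3.** $q\in F$.

Since $r_n\langle y_n,v_n\rangle\le\|y_n\|(\|\tilde x_n\|-\|y_n\|)$, (2.2) gives $\limsup\langle y_n,v_n\rangle\le0$. For $w\in Tz$, the inequality $\langle z-y_n,w-v_n\rangle\ge0$ therefore yields $\langle z-q,w\rangle\ge0$. By maximality, $0\in Tq$.

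Expanding $\varphi(Sz_n,Sq)\le\varphi(z_n,q)$ and using (2.2), we get $\varphi(q,Sq)\le0$. Thus $q\in F$. Weak lower semicontinuity gives $\varphi(q,x_0)\le\ell$, and Lemma 1.2 finishes the proof. $\square$

Under (UC) alone this argument does not control $v_n$. The next proof averages the graph of $T$ with the weights stored in $W_n$. The averaging is in the spirit of the transportation formula in [8].

**Theorem 2.2** *Let $E$ be uniformly convex and smooth, let $S=I$, and let $\alpha_n\to0$. Then Schemes A and B converge strongly to $Q_{T^{-1}0}x_0$.*

**Proof** **Step 1.** A reduction.

Step 1 above gives $z_n-x_n\to0$. Since $Jz_n-Jy_n\to0$, also $y_n-x_n\to0$, and so $\varphi(y_n,x_0)\to\ell$.

If a subsequence of $\{x_n\}$ converges strongly to $q$, then along it $y_n\to q$ and $v_n\rightharpoonup0$. Hence $0\in Tq$. By Lemma 1.2, it is enough to find either such a subsequence or a zero $q$ with $\varphi(q,x_0)\le\ell$.

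**Step 2.** The weights.

Put $w_n(u)=\langle u-x_n,Jx_0-Jx_n\rangle$ and $\eta_n=\varphi(y_n,\tilde x_n)/(2r_n)$. Let $h_n(u)$ be the left side minus the right side in the definition of $H_n$, divided by $2(1-\alpha_n)r_n$. This function is affine with gradient $v_n$. By convexity of the squared dual norm and (1.1),
$$h_n(u)\le\langle u-y_n,v_n\rangle-\eta_n.$$

The Lagrange multiplier rule for affine constraints gives $w_{n+1}=\lambda_nw_n+\mu_nh_n$ with $\lambda_n,\mu_n\ge0$: the two sides have the same gradient and vanish at $x_{n+1}$. As $w_0=0$, we obtain
$$Jx_0-Jx_n=\sum_{k<n}c_{nk}v_k,\qquad w_n(u)\le\sum_{k<n}c_{nk}\big(\langle u-y_k,v_k\rangle-\eta_k\big), \tag{2.3}$$
where $c_{nk}\ge0$ and $c_{n+1,k}=\lambda_nc_{nk}$ for $k<n$.

If $\eta_k=0$, then $v_k=0$, and we set $c_{nk}=0$. Taking $u=q^*$ gives $\sum_kc_{nk}\eta_k\le-w_n(q^*)$. Hence $\sup_nc_{nk}<\infty$ for each $k$.

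Pass to a subsequence along which $C_n=\sum_kc_{nk}\to C\in[0,\infty]$. If $C=0$, then $x_n\to x_0$ along it and we are done. Otherwise put $\theta_{nk}=c_{nk}/C_n$.

**Step 3.** Suppose that $\theta_{nk}\ge\theta>0$ for a fixed $k$, along a further subsequence.

The ratios $b_j=c_{nj}/c_{nk}$ do not depend on $n>\max(j,k)$, and $\sum_jb_j\le1/\theta$. Thus $Jx_0-Jx_n=c_{nk}\sum_{j<n}b_jv_j$ has a strongly convergent subsequence. So does $\{x_n\}$.

**Step 4.** Suppose instead that $\theta_{nk}\to0$ for every $k$.

We may assume that
$$\sum_k\theta_{nk}y_k\rightharpoonup q,\qquad\sum_k\theta_{nk}v_k\rightharpoonup v,\qquad\sum_k\theta_{nk}\langle y_k,v_k\rangle\to m.$$
By convexity, $\varphi(q,x_0)\le\ell$. Averaging the monotonicity inequalities gives
$$\langle z-q,w-v\rangle\ge\langle q,v\rangle-m\qquad(w\in Tz). \tag{2.4}$$
The right side is at most $0$. Otherwise maximality would give $v\in Tq$, and $(z,w)=(q,v)$ would contradict (2.4).

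If $C=\infty$, dividing (2.3) by $C_n$ gives $v=0$ and $m\le0$. Then (2.4) shows that $0\in Tq$.

If $C<\infty$, (2.3) gives $\limsup w_n(q)\le0$. Hence
$$\varphi(q,x_n)=\varphi(q,x_0)-\varphi(x_n,x_0)+2w_n(q)\to0,$$
and $x_n\to q$ along the subsequence. $\square$

## 3. Failure of convergence under a single hypothesis

**Theorem 3.1** *Let $\alpha\in[0,1)$. There are a space $E$ isomorphic to $\ell_2$, a Lipschitz convex function $f$ on $E$ attaining its minimum, and $x_0\in E$ with the following properties.*

*(i) If $\alpha=0$, then $E$ is uniformly smooth and locally uniformly convex. If $\alpha>0$, then $E$ is uniformly convex and its norm is Fréchet differentiable.*

*(ii) Scheme A with $T=\partial f$, $S=I$, $r_n=1$, $e_n=0$, $\beta_n=0$, $\alpha_0=0$ and $\alpha_n=\alpha$ $(n\ge1)$ converges weakly to a point that does not minimize $f$.*

We prescribe the orbit first and then fit a norm to it. Interpolation has been used in this way for algorithms in finite dimensions [9]. The locally finite smoothing below is a classical renorming device; see [10]. We write $|\cdot|$ for a Hilbert norm.

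**Lemma 3.1** *Let $(P_i,G_i)_{i\in\mathbb N}$ be bounded pairs of vectors in a Hilbert space, and put $\Delta_{ij}=1-\langle P_i,G_j\rangle$. Suppose that there are $c,\eta>0$ such that:*

*(i) $\Delta_{ii}=0$, and $0<\Delta_{ij}\le1$ for $i\ne j$;*

*(ii) $\Delta_{ij}\ge c|P_i-P_j|^2$;*

*(iii) for each $i$, $\min(\Delta_{ij},\Delta_{ji})\ge\eta$ for all but finitely many $j$.*

*Then there is an equivalent uniformly convex, Fréchet differentiable norm with $JP_i=G_i$ for all $i$.*

**Proof** For $\varepsilon>0$ define
$$q_j(x)^2=\langle x,G_j\rangle^2+\varepsilon|x-\langle x,G_j\rangle P_j|^2.$$
These are uniformly equivalent Hilbert norms, with $q_j(P_j)=1$ and $q_j'(P_j)=G_j$. By (ii), $|P_i-\langle P_i,G_j\rangle P_j|^2$ is at most a constant times $\Delta_{ij}$. We can therefore fix $\varepsilon$ so that $q_j(P_i)\le1-\Delta_{ij}/4$ for all $i,j$.

The norm $q_\infty=\limsup_jq_j$ satisfies $q_\infty(P_i)\le\theta^4$, where $\theta=(1-\eta/4)^{1/4}$. For large $k$, the formula
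$$q_*(x)^2=\inf_y\{q_\infty(y)^2+k|x-y|^2\}+|x|^2/k$$
defines a uniformly convex norm, of class $C^1$ away from $0$, with $\theta^{-2}q_\infty\le q_*\le\theta^{-3}q_\infty$.

Put $\theta_*=\theta$ and $\theta_j=\max\{\theta,\sup_{i\ne j}q_j(P_i)\}<1$, and let
$$\Psi(x)=\sum_{j\in\mathbb N\cup\{*\}}\left(\frac{(q_j(x)-\theta_j)_+}{1-\theta_j}\right)^2.$$
The set $\{\Psi\le1\}$ is the unit ball of an equivalent norm $\|\cdot\|$. On this ball $q_*\le1$, so $q_\infty\le\theta^2<\theta$. Hence only finitely many terms of $\Psi$ are nonzero near any point of the ball, and $\Psi$ is $C^1$ there.

On the unit sphere $\langle x,\Psi'(x)\rangle\ge1$, so the implicit function theorem shows that the norm is Fréchet differentiable. Also $\Psi(P_i)=1$, and $\Psi'(P_i)$ is a positive multiple of $G_i$. Thus $\|P_i\|=1$ and $JP_i=G_i$.

Let $\|x\|=\|y\|=1$ and $\|x-y\|\ge t>0$. The norms $q_j$, including $q_*$, are uniformly equivalent to $\|\cdot\|$. So the distance between $x/q_j(x)$ and $y/q_j(y)$ is at least a fixed multiple of $t$. These norms also have a common modulus of convexity. Hence there is $\delta=\delta(t)>0$ with
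$$(1+\delta)q_j(x+y)\le q_j(x)+q_j(y)\quad\text{for all }j.$$
It follows that $\Psi((1+\delta)(x+y)/2)\le1$. This proves uniform convexity. $\square$

**Definition 3.1** A *jet* in a Hilbert space $H$ is a triple $P=(a_P,g_P,\kappa_P)\in H\times H\times\mathbb R$. Put
$$D(P,R)=\kappa_R-\kappa_P-\langle a_P,g_R-g_P\rangle.$$
A countably infinite bounded family of jets is *separated* if $D(P,R)>0$ for $P\ne R$, and there is $\eta>0$ such that, for each $P$, both $D(P,R)$ and $D(R,P)$ are at least $\eta$ for all but finitely many $R$.

**Lemma 3.2** *Suppose that a separated family satisfies one of the following inequalities for some $c>0$ and all $P,R$:*

*(a) $D(P,R)\ge c\,(|a_P-a_R|^2+|\kappa_P-\kappa_R|^2)$;*

*(b) $D(P,R)\ge c\,|g_P-g_R|^2$.*

*Then there are $M>0$ and an equivalent norm on $\mathbb R\oplus H$ for which the points*
$$\widehat P=\big(M+(2\kappa_P-\langle a_P,g_P\rangle)/M,\ a_P\big)$$
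*satisfy $J\widehat P=(M,g_P)$ and $\varphi(\widehat P,\widehat R)=2D(P,R)$. In case (a) the norm is uniformly convex and Fréchet differentiable. In case (b) it is uniformly smooth and locally uniformly convex.*

**Proof** Put $N_P=(M^2+2\kappa_P)^{1/2}$. Direct calculation gives
$$\langle\widehat P,(M,g_R)\rangle=N_PN_R+\tfrac12(N_P-N_R)^2-D(P,R).$$
In both cases $|\kappa_P-\kappa_R|^2=O(D(P,R))$. Fix $M$ so large that $(N_P-N_R)^2\le D(P,R)\le N_PN_R$ for all $P,R$. The pairs $(\widehat P/N_P,(M,g_P)/N_P)$ then satisfy (i) and (iii) of Lemma 3.1, with $\Delta$ comparable to $D$.

In case (a), condition (ii) follows from the identity
$$\langle a_P,g_P\rangle-\langle a_R,g_R\rangle=D(P,R)+\kappa_P-\kappa_R+\langle a_P-a_R,g_R\rangle.$$
In case (b), condition (ii) holds after the two members of each pair are exchanged. We then apply Lemma 3.1 and take the dual norm. In both cases $J\widehat P=(M,g_P)$ and $\|\widehat P\|=N_P$, which gives the formula for $\varphi$.

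In case (b) the norm is uniformly smooth and its dual is Fréchet differentiable. Let $\|x_n\|=\|x\|=1$ and $\|x_n+x\|\to2$. By Šmulyan's lemma, the norming functionals of $x_n+x$ tend to $Jx$. Hence $\langle x_n,Jx\rangle\to1$, and the same lemma in the dual gives $x_n\to x$. $\square$

**Proof of Theorem 3.1** The letter $C$ denotes absolute constants. We choose a large $B\ge2$, then a small $s>0$, then a small $\sigma\in(0,1)$. Put $s'=s/(1-\alpha)$.

**Step 1.** A slowly moving, weakly null sequence.

Let $H$ have the orthonormal basis $\zeta,\ \xi_n\ (n\ge1),\ \chi_k\ (k\ge0)$. Define a unit speed curve by
$$\gamma(k\pi/2+t)=(\cos t)\chi_k+(\sin t)\chi_{k+1}\qquad(0\le t\le\pi/2).$$
The product $\langle\gamma(t),\gamma(t')\rangle$ equals $\cos(t-t')$ on one arc. On adjacent arcs it equals $\cos a\cos b$ with $a+b=|t-t'|$, and otherwise it is $0$. So $1-\langle\gamma(t),\gamma(t')\rangle$ is comparable to $\min(1,|t-t'|^2)$.

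For $m,n\ge1$ put
$$h_n=\frac1{n+1},\qquad t_n=\sum_{1\le k<n}h_k,\qquad\gamma_n=\gamma(t_n),$$
$$\rho_{mn}=1-\langle\gamma_m,\gamma_n\rangle,\qquad\delta_n=\rho_{n,n+1},\qquad\tau_n=\sum_{k\ge n}\delta_k.$$
Then $\gamma_n\rightharpoonup0$, $\delta_n$ is comparable to $h_n^2$, $\tau_n\le Ch_n$ and $\tau_1<1$. For $m\ne n$,
$$h_m^2+h_n^2+|\tau_m-\tau_n|+\rho_{m,n+1}\le C\rho_{mn},\qquad h_n\le2h_m+C\rho_{mn}. \tag{3.1}$$
The first estimate uses $|t_m-t_n|\ge\max(h_m,h_n)$ and $|\tau_m-\tau_n|\le\min(1,|t_m-t_n|^2)$. For the second, note that $h_n>2h_m$ forces $t_m-t_n\ge\log2$.

**Step 2.** The jets of the orbit.

Let $\omega_n=h_n$ if $\alpha=0$, and $\omega_n=\frac12$ if $\alpha>0$. Put
$$a_n=\gamma_n-(1+\tau_n)\zeta,\qquad b_n=\gamma_n+B\zeta+8\xi_n,\qquad g_n=\gamma_n+\omega_n\xi_n,\qquad d_n=g_n+\zeta,$$
$$\psi_n=d_{n+1}-(1-\omega_n)d_n=\omega_n(\zeta+\gamma_n)+(\gamma_{n+1}-\gamma_n)+\omega_{n+1}\xi_{n+1}-\omega_n(1-\omega_n)\xi_n.$$
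Then $|\psi_n|\le C\omega_n$ and $\langle a_m,d_n\rangle=-\tau_m-\rho_{mn}$. With (3.1), this gives
$$\langle a_{n+1}-a_n,d_n\rangle=0,\qquad\langle a_{n+1}-a_n,\psi_n\rangle=2\delta_n,\qquad|\langle a_m-a_{n+1},\psi_n\rangle|\le C\rho_{mn}\quad(m\ne n). \tag{3.2}$$
The number $\kappa_n=\langle a_{n+1},\psi_n\rangle=\delta_n-\omega_n\tau_n$ satisfies $|\kappa_n|\le Ch_n$.

The $\gamma$-terms contribute at most $2\omega_n$ in absolute value to $\langle b_m,\psi_n\rangle$. The $\xi$-terms contribute at most $-4\omega_n$ if $m=n$, and a nonnegative amount otherwise. Hence, for all $m,n$,
$$|\langle b_m,\psi_n\rangle-B\omega_n|\le10\omega_n,\qquad\langle b_m-b_n,\psi_n\rangle\ge0. \tag{3.3}$$

Define
$$X_n=(a_n,g_n,0),\qquad Z_n=(c_n,\ g_n+s\psi_n,\ s\kappa_n),\qquad c_n=\begin{cases}b_n,&\alpha=0,\\a_n+8\delta_n\zeta,&\alpha>0.\end{cases}$$
For every jet $P$,
$$D(P,X_n)=D(P,X_m)+\langle a_P,g_m-g_n\rangle,\qquad D(P,Z_n)=D(P,X_n)-s\langle a_P-a_{n+1},\psi_n\rangle. \tag{3.4}$$
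In particular, for $m\ne n$,
$$D(X_m,X_n)=\rho_{mn},\qquad D(X_n,Z_n)=2s\delta_n,\qquad D(X_m,Z_n)\ge(1-Cs)\rho_{mn}.$$

**Step 3.** The hypotheses of Lemma 3.2.

*Suppose that $\alpha=0$*, and put $Y_n=Z_n$. For large $B$, (3.3) and (3.4) give $D(Z_n,X_n)\ge sh_n$. For $m\ne n$ and small $s$, (3.1) and (3.4) give
$$D(Z_m,X_n)\ge\rho_{mn}+8h_m,\qquad D(Z_m,Z_n)\ge\rho_{mn}+8h_m-CBsh_n\ge\rho_{mn}/2.$$
For jets with indices $m\ne n$, we have $|g_P-g_R|^2\le C\rho_{mn}$. For equal indices, $|g_P-g_R|^2\le Ch_n^2$. Thus (b) holds. The family is separated because $\rho_{mn}=1$ for fixed $m$ and large $n$.

*Suppose that $\alpha>0$.* Then $D(Z_m,X_n)=2s\delta_m+\rho_{mn}$ for all $m,n$, and $D(Z_m,Z_n)\ge(1-Cs)\rho_{mn}$ for $m\ne n$. Among the $X$'s and $Z$'s, the quantity $|a_P-a_R|^2+|\kappa_P-\kappa_R|^2$ is at most $C\rho_{mn}$ for indices $m\ne n$, and at most $Ch_n^2$ for equal indices. So for small $s$ these jets are separated and satisfy (a).

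Add the jets
$$Y_n=(b_n,\ g_n+s'\psi_n,\ \alpha s'B/4).$$
We have $\langle b_n,g_n-g_m\rangle\ge4$ for $m\ne n$, and $s'-s=\alpha s'$. Hence (3.3) and (3.4) give, for all $m,n$ and $P\in\{X_m,Z_m\}$,
$$D(P,Y_n)=D(P,X_n)+\alpha s'B/4-s'\langle a_P,\psi_n\rangle\ge s'(\alpha B/4-C),$$
$$D(Y_n,P)\ge(s'-s)B/2-\alpha s'B/4-Cs'=s'(\alpha B/4-C).$$
Also $D(Y_m,Y_n)\ge4-Cs'$ for $m\ne n$. For large $B$ and small $s$, all these values have a common positive lower bound. Since the family is bounded, it remains separated and still satisfies (a).

**Step 4.** The initial jets.

Put
$$X_0=\big(a_1-\sigma^2\zeta,\ g_1-d_1,\ -\langle a_1,d_1\rangle+\sigma^2/2\big),$$
$$Y_0=Z_0=\big(a_1+\sigma\zeta,\ g_1+\sigma d_1,\ \sigma\langle a_1,d_1\rangle+\sigma^2/2\big).$$
The value of $D$ between $X_1$ and either new jet, in either order, is $\sigma^2/2$. The identity
$$D(P,R)=D(P,X_1)+D(X_1,R)+\langle a_1-a_P,g_R-g_1\rangle$$
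shows that $D(X_0,Y_0)$ and $D(Y_0,X_0)$ are positive.

Let $P\ne X_1$ be an old jet. By the same identity, as $\sigma\to0$,
$$D(X_0,P)\to D(X_1,P),\qquad D(Y_0,P)\to D(X_1,P),\qquad D(P,Y_0)\to D(P,X_1),$$
uniformly in $P$. By separation, the limits have a positive infimum. Finally,
$$D(P,X_0)\ge D(P,X_1)+\langle a_P-a_1,d_1\rangle.$$
The right side equals $\tau_1-\tau_m\ge\delta_1$ for $P=X_m$. It is at least $B$ if $a_P=b_m$. For $P=Z_m$ with $\alpha>0$, it is at least $\tau_1-\tau_m+8\delta_m\ge\delta_1$.

So for small $\sigma$ the enlarged family still satisfies the hypotheses of Lemma 3.2.

**Step 5.** The space and the function.

Let $E$ be the space given by Lemma 3.2; it has property (i). For $n\ge0$ put $x_n=\widehat X_n$, $y_n=\widehat Y_n$ and $z_n=\widehat Z_n$. Identify $g\in H$ with the functional $(0,g)$. Then $Jy_0-Jx_0=(1+\sigma)d_1$, and for $n\ge1$,
$$Jx_n-Jx_0=d_n,\qquad Jy_n-Jx_n=s'\psi_n,\qquad Jz_n=\alpha Jx_n+(1-\alpha)Jy_n.$$
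Define the Lipschitz convex function
$$f(u)=\max\Big\{0,\ \sup_{n\ge1}s'\langle y_n-u,\psi_n\rangle,\ 1+(1+\sigma)\langle y_0-u,d_1\rangle\Big\}.$$

At $u=y_m$ with $m\ge1$, the supremum is $0$ by (3.3), and it is attained at $n=m$. The last entry is at most $1+(1+\sigma)(\sigma-B)\le0$. Thus $f(y_m)=0=\min f$ and $-s'\psi_m\in\partial f(y_m)$.

At $u=y_0$, the supremum is at most $CBs'$, which is at most $1$ for small $s$. Thus $-(1+\sigma)d_1\in\partial f(y_0)$. We conclude that $y_n=Q_1^{\partial f}x_n$ for every $n\ge0$.

**Step 6.** The scheme generates $\{x_n\}$.

By (3.4) and Step 4, $\varphi(x_{n+1},z_n)=\varphi(x_{n+1},x_n)$ for every $n\ge0$. Hence $H_0=\{v:\langle v-x_1,d_1\rangle\ge0\}$, and $x_1=Q_{H_0}x_0$. For $n\ge1$, using also (3.2),
$$H_n=\{v:\langle v-x_{n+1},\psi_n\rangle\ge0\},\qquad W_n=\{v:\langle v-x_{n+1},d_n\rangle\ge0\}.$$
Since $Jx_{n+1}-Jx_0=\psi_n+(1-\omega_n)d_n$, we have $x_{n+1}=Q_{H_n\cap W_n}x_0$.

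Finally, $x_n\rightharpoonup\bar x=(M-1/M,-\zeta)$, and
$$f(\bar x)\ge1+(1+\sigma)(1+\sigma-\tau_1)>0.\qquad\square$$

Under (W), Theorem 2.1 rules out an example without errors. Errors of arbitrarily small size are enough to produce one.

**Theorem 3.2** *Let $\varepsilon_n>0$ with $\varepsilon_n\to0$. There are a space*
$$E=\mathbb R\oplus_2\Big(\sum_k\ell_{p_k}^{N_k}\Big)_2,\qquad1<p_k<2,$$
*a nonempty bounded closed convex set $K\subset E$, and errors with $\|e_n\|\le\varepsilon_n$, having the following property. Let $T$ be the subdifferential of the indicator function of $K$, and let $S=I$, $x_0=0$ and $\alpha_n=\beta_n=0$. Then the scheme converges weakly to a point outside $K=T^{-1}0$.*

Such a space and its dual are reflexive and locally uniformly convex, so its norm is Fréchet differentiable. It satisfies (W), because $J$ acts separately and continuously on each finite-dimensional block.

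**Proof** **Step 1.** The space and the orbit.

Let $\varepsilon>0$ be small. With $\gamma$ and $t_n$ as above, put $\gamma_{nk}=\langle\gamma(\varepsilon t_n),\chi_k\rangle$. For each $k$, this is nonzero for only finitely many $n$. Choose $N_k\ge n+2$ for all those $n$, and let $\iota_{kj}$ be the unit vector basis of block $k$. Define unit vectors
$$\tilde w_n=\sum_k\gamma_{nk}\iota_{kn},\qquad w_n=\sum_k\gamma_{nk}\frac{\iota_{kn}+\nu_k\iota_{k,n+1}}{(1+\nu_k^{p_k})^{1/p_k}}\qquad(n\ge1).$$

In block $k$, the coordinates $n,n+1$ of $Jw_n$ are $\gamma_{nk}(1,\nu_k^{p_k-1})/(1+\nu_k^{p_k})^{1-1/p_k}$. Choose $\nu_k\in(0,\varepsilon)$ small, and then $p_k\in(1,1+\varepsilon)$ close to $1$. This makes $\nu_k^{p_k-1}/(1+\nu_k^{p_k})$ as close to $1$ as we please. Each block concerns only finitely many $n$, and $\sum_n(1-\sum_k\gamma_{nk}\gamma_{n+1,k})\le\varepsilon^2/2$. We can therefore arrange that
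$$\nu_k^{p_k-1}\ge1-\varepsilon,\qquad\|w_n-\tilde w_n\|\le\varepsilon_n,\qquad\sum_n\delta'_n\le\varepsilon,$$
where $\delta'_n=1-\langle w_{n+1},Jw_n\rangle\ge0$.

Put $L_1=L=\sqrt{31}$ and $L_{n+1}=L_n+\delta'_n/L_n$. Let
$$x_n=(L_n,w_n),\qquad\tilde x_n=(L_n,\tilde w_n),\qquad e_n=\tilde x_n-x_n\qquad(n\ge1).$$
Then $\langle x_{n+1}-x_n,Jx_n\rangle=0$ and $L_n=L+o(1)$. In this proof, $o(1)$ refers to $\varepsilon\to0$ and is uniform in all indices and in $\lambda\in[0,1]$.

**Step 2.** The points $y_n$.

Define $y_n(\lambda)$ by $Jy_n(\lambda)=J\tilde x_n+\frac14(Jx_{n+1}-\lambda Jx_n)$. Apart from its real coordinate, this functional is supported on the coordinates $n,n+1,n+2$ of at most three blocks. In block $k$, those coordinates are
$$\gamma_{nk}\Big(1-\frac\lambda4,\ \frac{1-\lambda}4,\ \frac14\Big)+o(1).$$

The vector $J^{-1}g$ minimizes $\frac12\|y\|^2-\langle y,g\rangle$. For the limiting norm of $\ell_1^3$ and the displayed main term, the unique minimizer is $\gamma_{nk}(1-\lambda/4,0,0)$. Compactness in $\mathbb R^3$ therefore gives
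$$y_n(\lambda)=\big(L+(1-\lambda)L/4,\ (1-\lambda/4)\tilde w_n\big)+o(1).$$
It follows that
$$
\begin{aligned}
\varphi(x_{n+1},y_n(\lambda))-\varphi(x_{n+1},\tilde x_n)
&=\frac{31(1-\lambda)^2}{16}+\Big(1-\frac\lambda4\Big)^2-\frac{1-\lambda}2-1+o(1)\\
&=\frac{(1-2\lambda)(23-16\lambda)}{16}+o(1).
\end{aligned}
$$
By continuity, the left side vanishes at some $\lambda_n=\frac12+o(1)$.

Put $y_n=y_n(\lambda_n)$ and $\psi_n=Jx_{n+1}-\lambda_nJx_n$. Then $y_n=(\frac98L,\frac78\tilde w_n)+o(1)$. The number $\langle\tilde w_m,Jw_{n+1}-\frac12Jw_n\rangle$ is $-\frac12+o(1)$ for $m=n$, and is at least $-o(1)$ otherwise. Hence, for small $\varepsilon$,
$$\langle y_m-y_n,\psi_n\rangle\ge\tfrac7{16}-o(1)>0\quad(m\ne n),\qquad\langle y_m-x_1,Jx_1\rangle\ge\tfrac{31}8-1-o(1)>1.$$

**Step 3.** The scheme generates $\{x_n\}$.

Let $K$ be the closed convex hull of $\{y_n:n\ge1\}$. The first inequality shows that $y_n=Q_K\tilde x_n=Q^T_{r_n}\tilde x_n$. For $n\ge1$, the half-spaces $H_n$ and $W_n$ have inner normals $\psi_n$ and $Jx_n$, and both boundaries contain $x_{n+1}$. Since $Jx_{n+1}=\psi_n+\lambda_nJx_n$, we get $x_{n+1}=Q_{H_n\cap W_n}0$.

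For the initial step, let $y_0$ minimize $\langle\cdot,Jx_1\rangle$ on $K$. The function
$$t\mapsto\|Jy_0-tJx_1\|^2-\|y_0\|^2+2t\|x_1\|^2$$
vanishes at $0$, has derivative $-2\langle y_0-x_1,Jx_1\rangle<0$ there, and tends to $+\infty$. Let $t>0$ be a zero, and put $e_0=J^{-1}(Jy_0-tJx_1)$. Then $Q_Ke_0=y_0$ and $H_0=\{v:\langle v-x_1,Jx_1\rangle\ge0\}$. So the first iterate is $x_1$.

Finally, $x_n\rightharpoonup(\lim L_n,0)$, whereas every point of $K$ has first coordinate $\frac98L+o(1)$. The limit is therefore outside $K$. Multiplying $K$ and all the points by a small positive number ensures that $\|e_0\|\le\varepsilon_0$ as well. $\square$

**Corollary 3.1** *Let $\mathcal P$ be a subset of $\{\mathrm{(UC)},\mathrm{(US)},\mathrm{(W)}\}$. Scheme A converges strongly to $q^*$, for all data allowed by Definition 1.1 and in every reflexive, strictly convex and smooth space satisfying $\mathcal P$, if and only if $\mathcal P$ has at least two elements.*

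**Proof** Combine Theorems 2.1, 3.1 and 3.2. $\square$

**Remark 3.1** The uniformly convex example fails because of the relaxation. By Theorem 2.2, the scheme converges for the same operator when $\alpha_n\to0$. Theorem 3.1 shows that this condition cannot be replaced in Theorem 2.2 by a bound $\alpha_n\le\alpha$, however small $\alpha>0$ is. The example of Theorem 3.2 fails because of the errors, since Theorem 2.1 gives convergence without them.

**Remark 3.2** Corollary 3.1 concerns classes of spaces; it does not characterize the individual spaces in which the scheme converges. We do not know whether Theorem 2.2 extends to every Lyapunov-nonexpansive $S$ when $\beta_n\to0$.

## 4. Applications

Let $f$ be proper, convex and lower semicontinuous. For $T=\partial f$, the resolvent step is
$$y_n=\operatorname*{argmin}_{z\in E}\Big\{f(z)+\frac1{2r_n}\varphi(z,x_n+e_n)\Big\},$$
and Scheme A is the minimization scheme of [1, Theorem 3.1]. All our counterexamples have this form, which gives the following result.

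**Theorem 4.1** *Corollary 3.1 remains true when $T$ is restricted to subdifferentials of proper, convex, lower semicontinuous functions.*

A mapping $R:E\to E$ with a fixed point is *relatively nonexpansive* if $\varphi(p,Rx)\le\varphi(p,x)$ for all $p\in\operatorname{Fix}(R)$, and if $x_n\rightharpoonup x$ and $x_n-Rx_n\to0$ imply $Rx=x$. Matsushita and Takahashi [5] proved, under (UC) and (US), that the iteration
$$x_{n+1}=Q_{\{v:\ \varphi(v,Rx_n)\le\varphi(v,x_n)\}\cap W_n}\,x_0 \tag{4.1}$$
converges strongly to $Q_{\operatorname{Fix}(R)}x_0$. Their uniform convexity assumption cannot be weakened to local uniform convexity.

**Theorem 4.2** *There are a uniformly smooth, locally uniformly convex space isomorphic to $\ell_2$, a relatively nonexpansive mapping $R$ on it, and a point $x_0$, for which (4.1) converges weakly to a point outside $\operatorname{Fix}(R)$.*

**Proof** Take $\alpha=0$ in Theorem 3.1, and let $R=Q_1^{\partial f}$. Its fixed points are the minimizers of $f$, and it satisfies the required inequality. If $a_n\rightharpoonup a$ and $a_n-Ra_n\to0$, then uniform smoothness gives $\partial f(Ra_n)\ni Ja_n-JRa_n\to0$. Hence $0\in\partial f(a)$. So $R$ is relatively nonexpansive, and (4.1) is the scheme of Theorem 3.1. $\square$

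## References

[1] L. Wei and H. Y. Zhou. The source paper, on iterative schemes for zeros of maximal monotone operators and fixed points of generalized nonexpansive mappings (received 9 March 2007, accepted 7 September 2007).

[2] M. V. Solodov and B. F. Svaiter. Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.*, 2000, 87: 189–202.

[3] C. Martinez-Yanes and H. K. Xu. Strong convergence of the CQ method for fixed point iteration processes. *Nonlinear Anal.*, 2006, 64: 2400–2411.

[4] S. Kamimura and W. Takahashi. Strong convergence of a proximal-type algorithm in a Banach space. *SIAM J. Optim.*, 2002, 13: 938–945.

[5] S. Matsushita and W. Takahashi. A strong convergence theorem for relatively nonexpansive mappings in a Banach space. *J. Approx. Theory*, 2005, 134: 257–266.

[6] C. Klin-eam, S. Suantai and W. Takahashi. Strong convergence of generalized projection algorithms for nonlinear operators. *Abstr. Appl. Anal.*, 2009, Article ID 649831.

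[7] Y. Kimura and W. Takahashi. On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. *J. Math. Anal. Appl.*, 2009, 357: 356–363.

[8] R. S. Burachik and B. F. Svaiter. ε-Enlargements of maximal monotone operators in Banach spaces. *Set-Valued Anal.*, 1999, 7: 117–132.

[9] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022, 195: 553–603.

[10] R. Deville, G. Godefroy and V. Zizler. *Smoothness and Renormings in Banach Spaces*. Longman, Harlow, 1993.
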